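# Exploration-Free Contextual Bandits without Covariate Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm is rate optimal for two-armed contextual bandits under covariate diversity. That condition fails whenever rewards have an intercept. It also rules out an arm that is worse for everyone, the case in which exploration is usually considered indispensable. We show that, with an intercept, the regret of the greedy algorithm is governed by the tails of the covariates. Let $\kappa$ be the sum of the reciprocals of their tail indices. For a broad class of distributions and generic arm parameters, the expected regret is $O(\log T)$ if $\kappa>1$ and $T^{1-\kappa+o(1)}$ otherwise. We then prove that with sufficiently many Student $t$ covariates, a number depending only on the degrees of freedom, the regret is logarithmic on *every* instance. When one arm is dominated, it is asymptotically within a factor $\kappa$ of the Burnetas–Katehakis lower bound, for all gaps and noise variances. The algorithm is given neither the horizon, the gap, nor the variances.

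## 1. Introduction

A physician choosing between two treatments usually knows something about the patient in front of her. A natural approach is to regress past outcomes on patient covariates and prescribe the treatment with the better prediction. With covariates $Z_t\in\mathbb R^p$, the standard model for the reward of treatment (arm) $i$ is
$$\beta_{i,0}+\sum_{j=1}^p\beta_{i,j}Z_{t,j}+\varepsilon_{i,t}.$$
This *greedy* policy never knowingly assigns the worse arm. Its weakness is that a few unlucky outcomes can make it abandon a good arm.

Bastani, Bayati and Khosravi (2021) showed that the greedy policy has logarithmic regret under *covariate diversity*: the contexts must have a uniformly nondegenerate second moment on every half-space through the origin. As they note, an intercept violates this condition. The condition also forces each of two distinct arms to be optimal for someone. The usual model of a clinical trial, in which the treatment has a main effect, is therefore not covered. For such problems they fall back on forced exploration.

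In this paper, we determine when that fallback is needed. With an intercept, an arm that looks poor is still pulled for individuals whose covariates are extreme enough to reverse the prediction. A covariate with tail index $\gamma_j$ reaches size about $t^{1/\gamma_j}$ in $t$ rounds. For an arm to be ignored that long, the two estimated slopes must agree to within $t^{-1/\gamma_j}$. Such estimates fill a volume of about $t^{-\kappa}$, where
$$\kappa=\sum_{j=1}^p 1/\gamma_j .$$
Our first result shows that this volume determines the regret when the true slopes differ.

When the true slopes agree, the estimated slopes converge to each other, so a small volume offers no protection. One arm is then dominated, and any good policy must pull it logarithmically often. Our second result shows that the greedy policy does so unprompted, with the optimal dependence on the gap and the noise.

### 1.1. Related Literature

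*Greedy Algorithms.* Kannan et al. (2018), Sivakumar et al. (2020) and Raghavan et al. (2023) study perturbed contexts. Where these papers treat arm-specific parameters, they require a warm start whose length depends on the instance and the failure probability. Kim and Oh (2024) obtain polylogarithmic regret for many distributions when all arms share one parameter, so that every pull is informative about every arm. Banihashem et al. (2023) quantify the failure of greedy policies without covariates. Slivkins et al. (2025) characterize success for finite reward classes, and for infinite classes subject to a margin. To our knowledge, no earlier result gives logarithmic expected regret for a greedy policy with unknown arm-specific intercepts and slopes and a fixed initialization.

*Unbounded Covariates.* Woodroofe (1979) and Sarkar (1991) prove that myopic rules are asymptotically Bayes optimal in one-parameter models. Goldenshluger and Zeevi (2009) observe that in those models some covariate values identify the better arm in advance. No such values exist in our model. Goldenshluger and Zeevi (2013) establish $\log T$ as the optimal rate for the linear model, using forced sampling.

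*Dominated Arms.* Lai and Robbins (1985) and Burnetas and Katehakis (1996) bound from below how often an inferior arm must be pulled. For Gaussian rewards with unknown variances, the bound is attained by Thompson sampling (Honda and Takemura 2014) and by an inflated-mean index (Cowan et al. 2018). Both explore by design.

*Techniques.* We use the least squares recursion of Lai and Wei (1982) and the link between prediction errors and log-determinants in Wei (1987). Negative powers of the norm are a classical tool for proving transience; see Peres et al. (2013) for adaptively chosen steps.

### 1.2. Main Contributions and Organization of the Paper

We state our assumptions in §2. In §3, we find the regret exponent of the greedy algorithm for generic parameters (Theorem 1). Its lower bound shows that heavy tails are necessary for rate optimality within our class. In §4, we prove logarithmic regret on every instance for Student covariates, and compare the constant with the best possible one (Theorem 2). Longer proofs are in the appendices.

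## 2. Problem Formulation

There are two arms with unknown parameters $\beta_1,\beta_2\in\mathbb R^d$, where $d=p+1$ and coordinates are indexed by $0,\dots,p$. At time $t$ we observe $X_t=(1,Z_t)$, where the $Z_t$ are i.i.d. with density $f$ on $\mathbb R^p$. Pulling arm $i$ yields $Y_{i,t}=X_t^\top\beta_i+\varepsilon_{i,t}$, with independent noise $\varepsilon_{i,t}\sim\mathrm N(0,\sigma_i^2)$ and $\sigma_i>0$. The cumulative expected regret of a policy $\pi$ is
$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_iX_t^\top\beta_i-X_t^\top\beta_{\pi_t}\Big].$$

*Additional Notation.* Let $\theta=\beta_1-\beta_2$. We write $x=(1,z)$, $\|e\|_V^2=e^\top Ve$, and $\rho(z)=\prod_j(1+|z_j|)^{-1}$. The positive constants $C,c$ may change from line to line, as may $L$, which denotes a fixed power of $\log t$. We always take $t$ sufficiently large. An event holds *with high probability* (w.h.p.) if it fails with probability $O(t^{-2})$.

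### 2.1. Assumptions

**Assumption 1 (Tail Indices).** For each $j$, the limit $\gamma_j=-\lim_{r\to\infty}\log\mathbb P[|Z_j|>r]/\log r$ exists in $(2,\infty]$.

We call coordinate $j$ *heavy* if $\gamma_j<\infty$ and *light* otherwise. Light coordinates contribute zero to $\kappa$.

**Assumption 2 (Regularity).** The density $f$ is positive and continuously differentiable, and $(1+|z_j|)\,|\partial_j\log f(z)|\le C(1+|\log f(z)|)^C$ for all $j$ and $z$.

**Assumption 3 (Balance).** $f(-z)\le Cf(z)$ for all $z$.

Assumption 2 is similar in form to the condition of Kim and Oh (2024). Assumption 3 appears among the sufficient conditions for covariate diversity in Bastani et al. (2021).

### 2.2. Examples of Distributions Satisfying Assumptions 1–3

1. **Multivariate Student Distribution.** With $\gamma>2$ degrees of freedom and any location and scale matrix, $\|\nabla\log f(z)\|\le C/(1+\|z\|)$ and $\kappa=p/\gamma$.
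2. **Centered Gaussian Distribution.** Here $(1+\|z\|)\|\nabla\log f(z)\|\le C(1+|\log f(z)|)$ and $\kappa=0$.
3. **Products.** Independent blocks of these two kinds satisfy the assumptions, and $\kappa$ adds across blocks.

## 3. Greedy Bandit with an Intercept

**Notation.** Fix $\lambda>0$. Let $n_i(t)$ be the number of pulls of arm $i$ through time $t$, and define
$$V_{i,t}=\lambda I+\sum_{s\le t:\,\pi_s=i}X_sX_s^\top,\qquad \hat\beta_{i,t}=V_{i,t}^{-1}\sum_{s\le t:\,\pi_s=i}X_sY_{i,s},\qquad e_{i,t}=\hat\beta_{i,t}-\beta_i .$$

### 3.1. Algorithm

> **Algorithm 1 (Greedy Bandit).** Pull each arm $m\ge d$ times. At each later time $t$, pull the arm maximizing $X_t^\top\hat\beta_{i,t-1}$, with ties going to arm 1.

This is the algorithm of Bastani et al. (2021), with the ridge update of their Remark 3 and the initialization of their §3.5. Our results hold for every $\lambda>0$ and $m\ge d$.

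### 3.2. Performance of Greedy Bandit for Generic Parameters

**Theorem 1.** *Let Assumptions 1–3 hold and let $\theta\ne0$.*

*(a) $R_T\ge T^{1-\kappa-o(1)}$.*

*(b) If $\theta_j\neq0$ for every heavy coordinate $j$, then*
$$R_T=\begin{cases}O(\log T)&\text{if }\kappa>1,\\ T^{1-\kappa+o(1)}&\text{if }\kappa\le1.\end{cases}$$

Within this class, only the marginal tails matter. Four independent $t_3$ covariates give logarithmic regret, two give $T^{1/3+o(1)}$, and any fixed number of Gaussian covariates gives $T^{1-o(1)}$.

### 3.3. Proof of Theorem 1

**Proof Strategy.** We show that an arm is learned after polylogarithmically many pulls, and that it can be denied these pulls only if its estimate enters a set of volume about $t^{-\kappa}$. We then bound the density of the estimate. The data are adaptive, but each arm is always pulled on a half-space, and all the resulting conditional densities lie under a single envelope. The first two lemmas are proved in Appendix A.

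**Lemma 1.** *Let $G_t=\{z:\|z\|\le t^2,\ f(z)\ge t^{-2p-4}\}$. Then $\mathbb P[Z\notin G_t]=O(t^{-4})$, and:*

*(a) $f(z)\le C\rho(z)\|x\|^{-2-c}$ for all $z$.*

*(b) If $z\in G_t$ and $|z_j'-z_j|\le(1+|z_j|)/L$ for all $j$, then $f(z')\ge f(z)/2$.*

*(c) The conditional density of $Z$ given any half-space, or given $\mathbb R^p$, is at most $L\rho$ on $G_t$.*

**Lemma 2.** *W.h.p., for both arms and all $s\le t$,*
$$Z_s\in G_t,\qquad|\varepsilon_{i,s}|\le L,\qquad\|e_{i,s}\|_{V_{i,s}}\le L,\qquad n_i(s)\|e_{i,s}\|^2\le L.$$

Let $N=N(t)$ be a power of $\log t$, rounded up, such that $L/N\to0$ for the $L$ of Lemma 2. We say that arm $i$ is *starved* at time $t$ if $n_i(t)<N$.

**Lemma 3.** *Fix a small $\eta>0$. W.h.p., if arm 1 is starved at time $t$, then some $s\in[t/2,t]$ satisfies $|(\hat\beta_{1,s}-\beta_2)_j|\le t^{-1/\gamma_j+\eta}$ for all heavy $j$.*

*Proof.* Work on the event of Lemma 2, and let $b=\hat\beta_{1,s}-\hat\beta_{2,s}=(b_0,v)$, so that $|b_0|\le L$. If arm 1 is starved, then $\|e_{2,s}\|\le L/\sqrt t$. If the conclusion also fails at $s$, then $|v_j|\ge t^{-1/\gamma_j+\eta}/2$ for some heavy $j$.

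The set $E=\{z\in G_t:|z_j|>t^{1/\gamma_j-\eta/2}\}$ has probability at least $t^{-1+\eta}$, since $\gamma_j>2$. For $z\in E$, obtain $z'$ by multiplying $z_j$ by $1+1/L$. Then $|v^\top(z-z')|>2|b_0|$, so one of $|v^\top z|$ and $|v^\top z'|$ exceeds $|b_0|$. Lemma 1(b) gives $\mathbb P[|v^\top Z|>|b_0|]\ge\mathbb P[E]/3$. By Assumption 3, arm 1 is pulled at time $s+1$ with conditional probability at least $ct^{-1+\eta}$. The probability that this holds for all $s\in[t/2,t)$ while arm 1 receives fewer than $N$ pulls is at most $\exp(-t^c)$. ∎

The next result is proved in Appendix B.

**Proposition 1.** *Fix $\eta,c>0$. Let $\mathcal D$ be a Borel set of vectors $b$ with $\|b\|\le L$ and $|b_j-\beta_{1,j}|\ge c$ for all heavy $j$. Then, with $C$ depending only on $p$,*
$$\mathbb P\big[\hat\beta_{1,s}\in\mathcal D\text{ for some }s\le t\text{ with }m\le n_1(s)\le N\big]\le t^{C\eta}\operatorname{vol}(\mathcal D)+O(t^{-2}).$$

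*Proof of Theorem 1.* (a) Relabel the arms so that $\mathbb E(X^\top\theta)_+>0$. Consider the run that always pulls arm 2 after initialization, and let $e_s'$ be its estimation error for that arm. Almost surely, $\|X_s\|=O(s^{1/2-c})$ and $\|e_s'\|=O(s^{-1/2}\log s)$. Hence, for some $B$, every $\eta>0$ and all large $T$, the following hold together with probability at least $1/2$, where $s$ ranges over $(2m,T]$:
$$\max_s|X_s^\top e_{s-1}'|\le B,\qquad\max_s|Z_{s,j}|\le T^{1/\gamma_j+\eta}\ \text{ for all }j,\qquad\sum_s(X_s^\top\theta)_+\ge cT.$$
The initial estimate $b$ of arm 1 is independent of this event. Given its design it is a nondegenerate Gaussian, so its density is bounded below on compact sets. With probability at least $cT^{-\kappa-p\eta}$ it therefore satisfies
$$b_0-\beta_{2,0}\in[-B-3,-B-2],\qquad|b_j-\beta_{2,j}|\le T^{-1/\gamma_j-\eta}/p\quad(j\ge1).$$
On both events, arm 1 is not pulled again through time $T$. Thus $R_T\ge cT^{1-\kappa-p\eta}$.

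(b) The case $\kappa=0$ follows from (a), so assume that some coordinate is heavy. Lemma 3 and Proposition 1 apply to either arm. They show that some arm is starved at time $\lfloor t/2\rfloor$ with probability at most $t^{-\kappa+o(1)}+O(t^{-2})$.

Since the slopes differ, each arm is better by at least 1 on some ball in $\mathbb R^p$. If neither arm is starved at $\lfloor t/2\rfloor$, Lemma 2 shows that each receives every context in its ball during $(t/2,t]$. By Hoeffding's inequality, $V_{i,t}\succeq ctI$ outside a further event of probability $O(t^{-2})$. Now $V_{i,t}e_{i,t}+\lambda\beta_i$ is a martingale with second moment $O(t)$, so
$$\mathbb E\big[\|e_{i,t}\|^2\,\mathbb I\{V_{i,t}\succeq ctI\}\big]=O(1/t).$$

A wrong pull at time $t+1$ requires $|X^\top\theta|\le\delta\|X\|$, where $\delta=\|e_{1,t}\|+\|e_{2,t}\|$. Apply Lemma 1(a) on each shell $2^k\le\|x\|<2^{k+1}$, integrating first over a coordinate with $\theta_j\ne0$. This gives, for fixed $\delta$,
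$$\mathbb E\big[|X^\top\theta|\,\mathbb I\{|X^\top\theta|\le\delta\|X\|\}\big]\le C\delta^2\sum_{k\ge0}2^{-ck}(k+1)^{p-1}\le C\delta^2.$$
The regret at time $t+1$ is therefore at most $O(1/t)+t^{-\kappa+o(1)}$. Summing over $t$ and using (a) completes the proof. ∎

## 4. Greedy Bandit on Every Instance

Theorem 1(b) excludes a constant treatment effect. To cover it, we now let $Z$ have the multivariate Student density $f(z)\propto(\gamma+\|z\|^2)^{-(p+\gamma)/2}$, for which $\kappa=p/\gamma$.

### 4.1. Performance of Greedy Bandit with a Dominated Arm

**Theorem 2.** *For every $\gamma>2$ there is $p_0(\gamma)$ such that the following holds for $p\ge p_0(\gamma)$. For all $\beta_1,\beta_2,\sigma_1,\sigma_2$, Greedy Bandit has $R_T=O(\log T)$. Moreover, if $\theta=(\Delta,0,\dots,0)$ with $\Delta>0$, then*
$$\frac{2\Delta}{\log(1+\Delta^2/\sigma_2^2)}\le\liminf_{T\to\infty}\frac{R_T}{\log T}\le\limsup_{T\to\infty}\frac{R_T}{\log T}\le\kappa\cdot\frac{2\Delta}{\log(1+\Delta^2/\sigma_2^2)}.\tag{1}$$

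The left side of (1) is the bound of Burnetas and Katehakis (1996, Theorem 1), in the Gaussian form stated by Cowan et al. (2018, §1). It applies to every policy for the classical two-armed Gaussian bandit whose regret is $o(T^a)$ for all $a>0$, all means and all variances. The two sides of (1) meet at $\kappa=1$, which is also the threshold in Theorem 1.

### 4.2. Proof of Theorem 2

**Notation.** Let $\theta=(\Delta,0,\dots,0)$ with $\Delta>0$. Rescaling all rewards does not affect decisions, so take $\sigma_1=1$. Here and in Appendix C, the constants $C,c$ **do not depend on $p$ or on the instance**. The quantity $L$ and the asymptotic notation may depend on both.

Let $z_n$ and $\varepsilon_n$ be the covariates and noise of the $n$th pull of arm 1. Write its estimation error after $n$ pulls as $(a_n,w_n)\in\mathbb R\times\mathbb R^p$, and define
$$\bar\varepsilon_n=\frac1{n+\lambda}\sum_{k\le n}\varepsilon_k,\qquad M_n(\mu)=\sum_{k\le n}\min\{1,\|z_k\|^2/\mu\}.$$
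Thus $M_n(\mu)$ counts the samples at scale $\mu$. Call $n$ *admissible* if $m\le n\le\min\{N,n_1(t)\}$ and $\sum_{k\le n}\varepsilon_k^2\le9(n+\log t)$. By a Chernoff bound, w.h.p. every $n$ in this range is admissible.

We use two standard facts. First, for any unit vector $v$,
$$Z=\zeta v+\sqrt{\gamma+\zeta^2}\;G/\chi,\tag{2}$$
where $\zeta=v^\top Z\sim t_\gamma$, $G$ is standard Gaussian on $v^\perp$, $\chi^2$ is chi-squared with $\gamma+1$ degrees of freedom, and the three are independent.

Second, suppose an arm with error $e$ and matrix $V$ is pulled at $x$ with noise $\varepsilon$, and let $h=x^\top V^{-1}x$. By the Sherman–Morrison formula, the updated quantities satisfy
$$\|e'\|_{V'}^2=\|e\|_V^2+\varepsilon^2-\frac{(\varepsilon-x^\top e)^2}{1+h},\qquad\det V'=(1+h)\det V.\tag{3}$$

**Proof Strategy.** The main task is to show that the better arm is not starved. Starvation makes $w_n$ polynomially small. We show that this requires many samples at each of many scales. Samples that extreme are selected only while the intercept is underestimated, and the noise cannot sustain that error for long enough.

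**Lemma 4.** *If $n$ is admissible and $M_n(\mu)\le p/2$, then*
$$(a_n-\bar\varepsilon_n)^2\le\frac{Cp}{n}\Big(1+\mu\|w_n\|^2+\frac{\log t}{n}\Big).$$

*Proof.* Let $e=(a_n,w_n)$ and $O=\{k\le n:\|z_k\|^2>\mu\}$, so that $|O|\le p/2\le n/2$. The normal equation for the intercept can be written as
$$(n+\lambda-|O|)(a_n-\bar\varepsilon_n)=-\sum_{k\notin O}z_k^\top w_n-\sum_{k\in O}x_k^\top e+|O|\bar\varepsilon_n-\lambda\beta_{1,0}.$$
The first term is at most $\sqrt{np\mu}\,\|w_n\|$ in absolute value. By (3), $\|e\|_V^2\le\lambda\|\beta_1\|^2+\sum_{k\le n}\varepsilon_k^2$. Admissibility and the Cauchy–Schwarz inequality then bound each remaining term by $C\sqrt{p(n+\log t)}$. ∎

Let $\mathcal L$ be the set of powers of two in $[t^{1/(2\gamma)},t^{1/\gamma}]$, which we call *levels*. Note that $|\mathcal L|\ge(\log t)/(2\gamma)$. Given $H\ge1$, a level $\mu$ is *bad* if some admissible $n$, called a *witness*, satisfies
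$$M_n(\mu)\le p/32\quad\text{and}\quad\mu\|w_n\|^2\le H.$$
The next result is proved in Appendix C.

**Proposition 2.** *If $p$ is large enough in terms of $\gamma$ and $H$, then w.h.p. fewer than half of the levels are bad.*

**Proposition 3.** *If $p\ge p_0(\gamma)$, then w.h.p. arm 1 is not starved at time $t$.*

*Proof.* For $k\le m$, let $\mu_k=\min\mathcal L$. For $k>m$, let $\mu_k$ be the smallest level with $M_{k-1}(\mu)\le p/32$ and $\mu\|w_{k-1}\|^2>H$, or $\infty$ if there is none. Each $\mu_k$ is known before pull $k$. Define
$$\mathcal S=\sum_{k\le n_1(t)}\log(1+\|z_k\|^2/\mu_k).$$
Suppose that arm 1 is starved. Discarding events of probability $O(t^{-2})$, we derive incompatible bounds on $\mathcal S$.

*Lower bound.* By Lemma 3, some admissible $n$ has $\|w_n\|^2\le pt^{-3/(2\gamma)}$. Hence $M_n(\mu)>p/32$ for every level $\mu$ that is not bad. For such a level, $\mu_k\le\mu$ up to and including the first $k$ with $M_k(\mu)>p/32$. By Proposition 2,
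$$\frac{p\log t}{128\gamma}\le\sum_k\ \sum_{\mu\in\mathcal L,\ \mu\ge\mu_k}\min\{1,\|z_k\|^2/\mu\}\le6\,\mathcal S.\tag{4}$$

*Regular pulls.* Call pull $k>m$ *regular* if the error of arm 2 at that moment has norm at most $\min\{\Delta,\|w_{k-1}\|/2\}$. Arm 1 is then pulled on a half-space $\{v^\top z\ge r\}$ with $\|v\|=1$ and $r\le2|a_{k-1}|/\|w_{k-1}\|$. We have $\mathbb E[\zeta^2\mid\zeta\ge r]\le C(1+r_+^2)$. By (2), the conditional mean of $\|z_k\|^2$ is therefore at most $Cp(1+a_{k-1}^2/\|w_{k-1}\|^2)$.

Divide each factor $1+\|z_k\|^2/\mu_k$ by the resulting bound on its mean. The product over regular pulls is a nonnegative supermartingale, so w.h.p. these pulls contribute to $\mathcal S$ at most
$$2\log t+\sum_{m\le n<n_1(t)}\log\Big(1+\frac{Cp}{\mu_{n+1}}+\frac{Cp\,a_n^2}{\mu_{n+1}\|w_n\|^2}\Big),$$
where terms with $\mu_{n+1}=\infty$ are omitted. Lemma 4 and $\mu_{n+1}\|w_n\|^2>H$ give
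$$\frac{a_n^2}{\mu_{n+1}\|w_n\|^2}\le\frac{2\bar\varepsilon_n^2}H+\frac{Cp}n+\frac{Cp\log t}{n^2}.$$
Use $\log(1+x+y)\le x+\sqrt y$, with $y$ coming from the last term, and recall that $\log N=O(\log\log t)$. The contribution is at most
$$2\log t+\frac{Cp}H\sum_{n\le N}\bar\varepsilon_n^2+o(\log t).$$
The sum is a Gaussian quadratic form with trace at most $1+\log N$. By Hardy's inequality its operator norm is at most 4. Thus $\mathbb E\exp(\sum_n\bar\varepsilon_n^2/16)\le(eN)^{1/8}$, and the sum is at most $33\log t$ w.h.p.

*Other pulls.* For $s>2N$, Lemma 2 gives $\|e_{2,s-1}\|^2\le L/s$. So a pull $k$ at time $s$ that is not regular has $s\le L$ or $\|w_{k-1}\|^2\le L/s$. In either case
$$\mu_k\ge B_s:=\max\{t^{1/(2\gamma)},s/L\}.$$
Fix $\gamma'\in(2,\gamma)$. There are fewer than $N$ pulls, so those with $\|Z_s\|^{\gamma'}\le s$ contribute $o(1)$ to $\mathcal S$. The rest contribute at most the logarithm of
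$$\prod_{s\le t}\big(1+\|Z_s\|^2\,\mathbb I\{\|Z_s\|^{\gamma'}>s\}/B_s\big).$$
This product has mean at most $\exp(\mathbb E\|Z\|^{\gamma'}\sum_ss^{2/\gamma'-1}/B_s)=O(1)$, so its logarithm is at most $2\log t$ w.h.p.

Altogether, $\mathcal S\le(5+Cp/H)\log t$. This contradicts (4) once $H$, and then $p$, are large in terms of $\gamma$. ∎

*Proof of Theorem 2.* Take $p_0>\gamma$. The case $\theta=0$ is trivial. If the slopes differ, rotate $\mathbb R^p$ so that $\theta_j\ne0$ for all $j\ge1$. The rotation preserves both $f$ and the algorithm, so Theorem 1 applies.

Up to relabeling, it remains to treat $\theta=(\Delta,0,\dots,0)$. Apply Proposition 3 at time $\lfloor t/2\rfloor$, together with Lemma 2. W.h.p., arm 1 receives all but at most $N$ of the contexts with $\|Z_s\|\le1$ during $(t/2,t]$. Hence $n_1(t)=\Omega(t)$ and $\|e_{1,t}\|\le L/\sqrt t$. Since $\gamma>2$, for each $\delta\in(0,\Delta)$,
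$$\sum_t\mathbb P\big[|X_{t+1}^\top e_{1,t}|>\delta\big]<\infty .$$
Therefore all pulls of arm 2, except $O(1)$ in expectation, satisfy $x^\top e\ge\Delta-\delta$, where $e$ is its current error.

Now rescale so that $\sigma_2=1$. Sum (3) over the pulls of arm 2 through time $T$, take expectations, and use $\log y\le y-1$:
$$\mathbb E\sum\log\frac{1+(x^\top e)^2}{1+h}\le\mathbb E\sum\Big(\frac{1+(x^\top e)^2}{1+h}-1\Big)\le\lambda\|\beta_2\|^2.$$
The terms $\log(1+h)$ sum to $\log\det(V_{2,T}/\lambda)$. By Hadamard's inequality, $\det V_{2,T}\le(\lambda+n_2(T))^d\max_{s\le T}\|X_s\|^{2p}$. For each $\gamma'\in(2,\gamma)$, Jensen's inequality now gives
$$\mathbb E[n_2(T)]\,\log\big(1+(\Delta-\delta)^2\big)\le\frac{2p}{\gamma'}\log T+d\log\big(\lambda+\mathbb E[n_2(T)]\big)+O(1).$$
Since $R_T=\Delta\,\mathbb E[n_2(T)]$, letting $\delta\downarrow0$ and $\gamma'\uparrow\gamma$ proves the upper bound in (1).

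For the lower bound, fix the common slope and subtract its contribution from the rewards. Greedy Bandit becomes a randomized policy for the classical Gaussian bandit, with logarithmic regret for all means and variances. The Burnetas–Katehakis bound applies. ∎

## 5. Conclusions and Discussions

Covariate diversity is not necessary for exploration-free learning. With an intercept, rare extreme individuals can supply the required samples, and $\kappa=1$ separates logarithmic from polynomial regret for generic parameters. With enough Student covariates, the same mechanism handles dominated arms at a cost within a fixed factor of optimal.

Our results concern two arms and Gaussian noise, and they are asymptotic for each fixed instance. We have not optimized $p_0(\gamma)$; Theorem 1 shows that it cannot be smaller than $\gamma$. Its best value, the exact rate at $\kappa=1$, and the extension to more arms remain open.

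## Appendix A. Density and Concentration Results

*Proof of Lemma 1.* Markov's inequality and a volume bound give $\mathbb P[Z\notin G_t]=O(t^{-4})$. Let $\ell=1+|\log f(z)|$, and let $B(z)$ be the box centered at $z$ with half-sides $c(1+|z_j|)/\ell^C$. Integrating Assumption 2 along segments shows that $f$ stays within a factor 2 of $f(z)$ on $B(z)$. A half-space $\mathcal H$ containing $z$ contains at least half of this box, so
$$f(z)\le C\ell^C\rho(z)\,\mathbb P[Z\in B(z)\cap\mathcal H].\tag{5}$$
In particular, $f$ is bounded. Hence $\ell=O(\log t)$ on $G_t$, and (b) and (c) follow.

If $f(z)\le\|x\|^{-p-3}$, then (a) holds because $\rho(z)\ge c\|x\|^{-p}$. Otherwise $\ell\le C\log(2\|x\|)$. Assumption 1 gives $\mathbb P[Z\in B(z)]\le C\|x\|^{-2-2c}$, so (a) follows from (5). ∎

*Proof of Lemma 2.* The first two claims are union bounds. Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $s$,
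$$\|e_{i,s}\|_{V_{i,s}}\le\sigma_i\sqrt{\log\det(V_{i,s}/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,\|\beta_i\|.$$
This gives the third claim. For the fourth, it suffices to show that $V_{i,s}\succeq(n_i(s)/L)I$.

Let $u$ be a unit vector. If $|x^\top u|\le r\le1/4$, then $|u_j|(1+|z_j|)\ge1/(4p)$ for some $j\ge1$. Integrating first over that coordinate shows that $\rho$ has mass at most $Lr$ on $\{z\in G_t:|x^\top u|\le r\}$. By Lemma 1(c), for a suitable $r=1/L$, each pull lands in this set with conditional probability at most $1/2$. By Azuma's inequality, more than $3n/4$ of the first $n$ pulls do so with probability at most $e^{-n/8}$.

A union bound over an $r/(4t^2)$-net of the sphere gives $V_{i,s}\succeq(n_i(s)r^2/16)I$ w.h.p. whenever $n_i(s)\ge C\log t$. For smaller counts, use $V_{i,s}\succeq\lambda I$. ∎

## Appendix B. Proof of Proposition 1

Let $(z_k,y_k)$ be the covariates and reward of the $k$th pull of arm 1. It suffices to treat the estimate $b$ after a fixed number $n\in[m,N]$ of pulls.

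**Step 1: Typical samples.** W.h.p., all light coordinates observed through time $t$ are at most $t^\eta$ in absolute value. For times $s_1<\dots<s_d\le t$, let $\delta_i$ be the leading $i\times i$ minor of the matrix with rows $X_{s_1},\dots,X_{s_d}$. Then $\delta_1=1$ and
$$\delta_i=\delta_{i-1}Z_{s_i,i-1}+(\text{terms not involving }Z_{s_i,i-1}).\tag{6}$$
Lemma 1(a) gives $f(z)\le C\prod_j(1+|z_j|)^{-1-2/p}$, so $\mathbb P[|\delta_i|\le r|\delta_{i-1}|]\le Cr$. Thus w.h.p. all such minors have absolute value in $[t^{-C},t^C]$. We restrict to samples with these properties and those of Lemma 2. In particular, for all $k\le n$, both $x_k^\top(b-\beta_1)$ and the residual $r_k=y_k-x_k^\top b$ are at most $L$ in absolute value.

**Step 2: Three groups of pulls.** Call pull $k$ *far* if $\|z_k\|_\infty>t^\eta$. Let $\mathcal I$ consist of the $d$ largest indices $k$ such that $k\le d$ or pull $k$ is not far. Let $\mathcal J$ be the far pulls outside $\mathcal I$, and let $\mathcal R$ be the remaining pulls. Every pull in $\mathcal R$ precedes every pull in $\mathcal I$. Fix these three sets for now.

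The sample has density $\prod_kg_k(z_k)\varphi(y_k-x_k^\top\beta_1)$. Here $\varphi$ is the noise density, and $g_k$ is a sub-probability density depending on the earlier pulls of arm 1. It is a mixture of conditional densities on half-spaces, and it equals $f$ for $k\le d$. By Lemma 1, we may replace $g_k$ by $L\rho$ for $k\in\mathcal J$, and by $Lt^{2\eta}\rho(z)/\|x\|^2$ for $k\in\mathcal I$.

**Step 3: Change of variables.** Let $\mathbf X_{\mathcal I}$ and $\mathbf X_{\mathcal J}$ be the design matrices of the two groups, and let $V$ be the ridge matrix of all $n$ pulls. Replace the variables $(y_k)_{k\in\mathcal I}$ by $b$. The Jacobian is $\det V/|\det\mathbf X_{\mathcal I}|$, and we bound the $d$ corresponding factors $\varphi$ by a constant.

Put $U=I+\mathbf X_{\mathcal I}^\top\mathbf X_{\mathcal I}$ and $\Gamma=\mathbf X_{\mathcal J}U^{-1}\mathbf X_{\mathcal J}^\top$. No pull in $\mathcal R$ is far, so
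$$\det V\le t^{C\eta}\det(U)\det(I+\Gamma)\le t^{C\eta}\det(I+\Gamma)\prod_{k\in\mathcal I}\|x_k\|^2 .$$
Measuring the normal equation $\sum_kx_kr_k=\lambda b$ in the norm $\|\cdot\|_{U^{-1}}$ gives $r_{\mathcal J}^\top\Gamma r_{\mathcal J}\le t^{4\eta}$.

Neither bound involves the variables in $\mathcal R$. Integrating those variables in reverse order gives a factor at most 1. Next, $\Gamma$ has rank at most $d$, so integrating the Gaussian variables $y_{\mathcal J}$ over the region $r_{\mathcal J}^\top\Gamma r_{\mathcal J}\le t^{4\eta}$ gives at most $t^{C\eta}\det(I+\Gamma)^{-1/2}$. Finally, $U\succeq I$, the Cauchy–Binet formula and Hadamard's inequality give
$$\det(I+\Gamma)^{1/2}\le\sum_{S\subseteq\mathcal J,\ |S|\le d}\ \prod_{k\in S}\|x_k\|.$$
Let $F_b$ be the set of far $z\in G_t$ with $|x^\top(b-\beta_1)|\le L$ and light coordinates at most $t^\eta$. The probability for this choice of groups is at most
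$$t^{C\eta}\int_{\mathcal D}\mathrm db\left(\int\frac{\prod_{k\in\mathcal I}\rho(z_k)}{|\det\mathbf X_{\mathcal I}|}\,\mathrm dz_{\mathcal I}\right)\sum_{S}\Big(L\int_{F_b}\|x\|\rho\Big)^{|S|}\Big(L\int_{F_b}\rho\Big)^{|\mathcal J\setminus S|}.$$

**Step 4: Integration.** By (6) and Step 1, integrating $1/|\delta_i|$ over the last diagonal entry of that minor gives at most $C\log t/|\delta_{i-1}|$. Doing so for $i=d,\dots,2$, and then integrating the other entries against $\rho$, bounds the first parenthesis by $L$.

On $F_b$, the largest coordinate $z_j$ is heavy, so $|b_j-\beta_{1,j}|\ge c$. Given the other coordinates, $z_j$ lies in an interval of length $L$. Also $\|x\|\le\sqrt d\,(1+|z_j|)$. Hence $\int_{F_b}\|x\|\rho\le L$ and $\int_{F_b}\rho\le Lt^{-\eta}$.

There are polylogarithmically many choices of $\mathcal I$ and $S$. The sum over $\mathcal J\setminus S$ is at most $(1+Lt^{-\eta})^N\le2$. This proves the result. ∎

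## Appendix C. Proof of Proposition 2

**Notation.** Let $\mathcal G_n$ contain everything observed through the $n$th pull of arm 1, or through time $t$ if that comes first. Stopping times refer to this filtration. Let $\mathbb P_\alpha$ be the law under which the noise of arm 1 is $\mathrm N(\alpha,1)$, so that $\mathbb P_0=\mathbb P$. Let $v_1$ be the slope part of $\beta_1$. For $\mu>0$, define
$$W_n^\alpha=\Big(\mu I+\sum_{k\le n}z_kz_k^\top\Big)^{-1}\Big(\sum_{k\le n}z_k(\varepsilon_k-\alpha)-\lambda v_1\Big),\qquad\omega(z)=\frac{\|z\|^2}{(\mu+\|z\|^2)^2}.$$
Given a stopping time $\tau$ and $\nu>0$, call $n>\tau$ *fresh* for $(\tau,\mu,\nu)$ if
$$M_n(\mu)\le p/2\quad\text{and}\quad\sum_{\tau<k\le n}\min\{1,\nu\,\omega(z_k)\}\ge p/64.$$
Below, $q\ge1$ is fixed and $p$ is large in terms of $q$ and $\gamma$. We first show that $W_n^\alpha$ is rarely small at fresh times. We then transfer this to $w_n$, and finally combine many scales.

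**Lemma 5.** *For all $\alpha$ and all $\mu,\nu,\delta>0$,*
$$\mathbb P_\alpha\big[\nu\|W_n^\alpha\|^2\le\delta^2\text{ for some fresh }n\mid\mathcal G_\tau\big]\le C_q(\delta^2/p)^q .$$

*Proof.* In this proof constants may depend on $q$. Let $A=\mu(\mu I+\sum_kz_kz_k^\top)^{-1}$. One pull updates $W=W^\alpha$ by
$$W'=W+\xi(\varepsilon-z^\top W),\qquad\xi=\frac{Az}{\mu+z^\top Az},\qquad\varepsilon\sim\mathrm N(0,1).$$
It lowers $\operatorname{tr}A$ by at most $\psi(z):=\min\{1,\|z\|^2/\mu\}$. We stop once $M_n(\mu)>p/2$, so $0\prec A\preceq I$ and $\operatorname{tr}A\ge p/2$ before each pull.

*Step 1: Geometry of a pull.* Apply (2) with $v$ normal to the half-space on which arm 1 is pulled. Write $z=Rg$, where
$$R=\frac{\sqrt{\gamma+\zeta^2}}{\min\{1,\chi\}},\qquad g=\frac\zeta Rv+\frac G{\max\{1,\chi\}},$$
and condition on the past, $\zeta$ and $R$. Let $u=W/\|W\|$, or any unit vector if $W=0$, and let $\Pi$ project onto $u^\perp$. Define
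$$D=\max\Big\{1,\ \frac{\|g\|}{\sqrt p},\ \frac{\sqrt p}{\|\Pi Ag\|},\ |g^\top u|,\ |g^\top Au|\Big\}.$$
Each fixed moment of $D$ is bounded for large $p$. Only the third entry needs an argument. The covariance of $\Pi AG$ has eigenvalues in $[0,1]$ and trace at least $p/4-2$, so at least $p/10$ eigenvalues exceed $1/10$. Bounding the Gaussian density in those directions shows that any translate of $\Pi AG$ has norm at most $x\sqrt p$ with probability at most $(Cx)^{p/10}$. The factor $\max\{1,\chi\}$ has bounded conditional moments.

Let $y=pR^2$, $\bar\psi=\min\{1,y/\mu\}$ and $\bar\omega=y/(\mu+y)^2$. Then $\psi(z)$ is within a factor $D^C$ of $\bar\psi$. Both $\omega(z)$ and $\|\xi\|^2$ are within a factor $D^C$ of $\bar\omega$.

*Step 2: Drift.* For $r\ge0$, let $\varrho^2=r^2+\|W\|^2>0$, $\Phi=\varrho^{-2q}$ and $\Lambda=\min\{1,\bar\omega/\varrho^2\}$. Then
$$\frac{\Phi'}\Phi=(1+2bs+s^2)^{-q},\qquad b=\frac{W^\top\xi}{\varrho\|\xi\|},\qquad s=\frac{\|\xi\|(\varepsilon-z^\top W)}\varrho .$$
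Here $|b|\le D^2/\sqrt p$ and $1-b^2\ge D^{-4}$. Factor out $(1+s^2)^{-q}$ and expand to second order in $2bs/(1+s^2)\in[-|b|,|b|]$:
$$\frac{\Phi'}\Phi\le1-\frac{s^2}{1+s^2}-\frac{2qbs}{(1+s^2)^{q+1}}+\frac{CD^C}p\cdot\frac{s^2}{1+s^2}.$$
Given $z$, the variable $s$ is Gaussian with standard deviation $\|\xi\|/\varrho$ and mean at most $D^C\bar\psi/\sqrt p$ in absolute value. The function $s(1+s^2)^{-q-1}$ is odd and Lipschitz, so its expectation is bounded by a constant times that mean. Therefore
$$\mathbb E[\Phi'/\Phi\mid z]\le1-cD^{-C}\Lambda+CD^C(\Lambda+\bar\psi)/p .$$
For $K\le p$, multiply by $e^{-K\psi(z)/p}\le1-K\bar\psi/(2pD^C)$ and average over $g$. The result is at most $1-c(\Lambda+K\bar\psi/p)+C(\Lambda+\bar\psi)/p$. Choosing the constant $K$, and then $p$, large enough gives
$$\mathbb E\big[(\Phi'/\Phi)\,e^{-K\psi(z)/p}\big]\le1-c\Lambda.\tag{7}$$

If $r>0$ and $\|W\|\le r$, we also have, for a small constant $c_1\le1/4$,
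$$\mathbb E\big[(\Phi'/\Phi)\,e^{-K\psi(z)/p}\,(1+\omega(z)/r^2)^{c_1}\,\mathbb I\{\|W'\|\le r\}\big]\le1.\tag{8}$$
To see this, put $x=\bar\omega/r^2$ and note that $\Phi'/\Phi\le2^q$. Since $\mathbb P[\|W'\|\le r\mid z]\le r/\|\xi\|$, the left side is at most $C(1+x)^{1/4}/\sqrt x$. This is at most 1 for $x$ above some constant $x_0$. For $x\le x_0$, (7) bounds the left side by $1-c\min\{1,x/2\}+Cc_1x$, which is at most 1 for small $c_1$.

*Step 3: Conclusion.* We may assume $\delta^2\le p$. Choose $r_0$ with $\nu r_0^2=\delta\sqrt p$. Suppose first that $\|W\|$ exceeds $r_0$ at some time from $\tau$ on. By (7) with $r=0$ and the maximal inequality, it later reaches $\delta/\sqrt\nu$ while $M_n(\mu)\le p/2$ with probability at most $e^{K/2}(\delta/\sqrt p)^q$.

The other possibility is that $\|W\|\le r_0$ from $\tau$ until a fresh time $n$. By concavity and freshness,
$$\prod_{\tau<k\le n}\big(1+\omega(z_k)/r_0^2\big)^{c_1}\ge\Big(1+\frac1{\delta\sqrt p}\Big)^{c_1p/64}\ge(c\sqrt p/\delta)^q.$$
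By (8) with $r=r_0$, this has probability at most $C(\delta/\sqrt p)^q$. Replacing $q$ by $2q$ proves the lemma. ∎

Let $\mathbb Q$ be the mixture of the laws $\mathbb P_\alpha$ over $\alpha\sim\mathrm N(0,1/\lambda)$. After $n$ pulls, the posterior of $\alpha$ is $\mathrm N(\bar\varepsilon_n,1/(n+\lambda))$. The ratio of posterior to prior density at zero equals $\mathrm d\mathbb P/\mathrm d\mathbb Q$, so
$$\mathbb P\le\sqrt{1+N/\lambda}\;\mathbb Q\quad\text{on }\mathcal G_N.\tag{9}$$
Write $\tilde n=\max\{n,m\}$ and, for a large absolute constant $C_0$, define the nonincreasing sequence
$$u_n^2=\frac{C_0\,p}{\tilde n}\Big(H+\frac{\log t}{\tilde n}\Big).$$
Since $m>p$, we have $\sum_{n\le N}u_n^2\le3C_0\log t$.

**Lemma 6.** *Let $\lambda\le\mu\le\nu$ and $\delta^2\le H$. Let $\tau'$ be the first admissible $n$ that is fresh for $(\tau,\mu,\nu)$ and satisfies $\nu\|w_n\|^2\le\delta^2$. Then*
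$$\mathbb E_{\mathbb Q}\Big[\mathbb I\{\tau'<\infty\}\,e^{-\sum_{\tau<n\le\tau'}u_n^2}\ \Big|\ \mathcal G_\tau\Big]\le C_qH\sqrt{\frac\nu\mu\Big(1+\frac{\log t}{\tilde\tau}\Big)}\,\Big(\frac{\delta^2}p\Big)^q .$$

*Proof.* Given $\mathcal G_{\tau'}$, the event $|\alpha-\bar\varepsilon_{\tau'}|\le u_{\tau'}/3$ has probability at least $1/2$. At the cost of a factor 2, we may add this event to the indicator and work under a fixed $\mathbb P_\alpha$. Lemma 4 gives $|a_{\tau'}-\bar\varepsilon_{\tau'}|\le u_{\tau'}/3$.

The normal equation for the slopes and $\mu\ge\lambda$ imply $\|W_n^{a_n}\|\le\|w_n\|$. The map $\alpha'\mapsto W_n^{\alpha'}$ is $\sqrt{n/\mu}$-Lipschitz. Put $\iota=\min\{1,\delta\}\sqrt{\mu/\nu}$. Every $\alpha'$ within $\iota/\sqrt{\tau'}$ of $a_{\tau'}$ then satisfies $|\alpha'-\alpha|\le u_{\tau'}$, and the following event holds:
$$E_{\alpha'}=\{\tau'<\infty,\ \nu\|W_{\tau'}^{\alpha'}\|^2\le4\delta^2\}.$$
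Also $\sum_{\tau<n\le\tau'}u_n^2$ is at least both $\log(\tau'/\tilde\tau)$ and $(\tau'-\tau)(\alpha'-\alpha)^2$. The random variable to be bounded is therefore at most
$$\frac{\sqrt{\tilde\tau}}{2\iota}\int_{|\alpha'-\alpha|\le u_\tau}\mathbb I\{E_{\alpha'}\}\,e^{-(\tau'-\tau)(\alpha'-\alpha)^2/2}\,\mathrm d\alpha'.$$
Change measure from $\mathbb P_\alpha$ to $\mathbb P_{\alpha'}$ on $(\tau,\tau']$. The product of the likelihood ratio and the exponential weight has square
$$\exp\Big(2(\alpha-\alpha')\sum_{\tau<n\le\tau'}(\varepsilon_n-\alpha')-2(\tau'-\tau)(\alpha-\alpha')^2\Big),$$
which is a stopped exponential martingale. By the Cauchy–Schwarz inequality, the integrand has conditional mean at most $\mathbb P_{\alpha'}[E_{\alpha'}\mid\mathcal G_\tau]^{1/2}$. Lemma 5 with exponent $2q+1$ bounds this by $C_q(\delta^2/p)^{q+1/2}$. Finally,
$$\frac{\sqrt{\tilde\tau}\,u_\tau}\iota\le CH\sqrt{\frac\nu\mu\Big(1+\frac{\log t}{\tilde\tau}\Big)}\,\frac{\sqrt p}\delta .\qquad∎$$

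*Proof of Proposition 2.* In this proof, exponents written $t^C$ do not depend on $q$ or $H$. Let $\nu_0$ be the smallest power of two that is at least $\max\{1,\lambda\}$.

*Step 1: Early witnesses.* We first rule out witnesses with $M_n(\nu_0)<7p/32$. Take $\mu=\nu_0$ and $\nu=t^{1/(4\gamma)}$. Each of the $m$ initial samples has $\nu\,\omega(z)\ge1$ except with probability $O(t^{-1/8})$, so w.h.p. at most 16 fail. An early witness is then fresh for $(0,\mu,\nu)$, and it has $\nu\|w_n\|^2\le Ht^{-1/(4\gamma)}$. By Lemma 6 and (9), this has probability $O(t^{C-q/(4\gamma)})$, which is $O(t^{-2})$ for large $q$.

*Step 2: Stages.* Let $\tau_j$ be the first $n$ with $M_n(\nu_j)\ge p/8$. Let $\nu_{j+1}$ be the smallest power of two with $M_{\tau_j}(\nu_{j+1})\le p/32$. Both sequences are strictly increasing while finite. For $j<0$, set $\tau_j=0$ and $\nu_j=\nu_0$. Stage $j$ consists of the $n$ with $\tau_{j-1}\le n<\tau_j$.

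Assign a witness to each bad level, and let $d_j$ count the bad levels whose witness lies in stage $j$. By Step 1, $d_0=0$. For $j\ge1$, the definition of $\nu_j$ shows that all these levels are at least $\nu_j$. If $d_j>0$, the witness $n$ of the largest one therefore satisfies
$$\nu_j\|w_n\|^2\le H\,2^{1-d_j}.\tag{10}$$

We claim that this $n$ is fresh for $(\tau_{j-3},\mu^{(j)},\nu_j)$, for some power of two $\mu^{(j)}\in[\nu_{j-2},\nu_j)$. For $j\ge2$,
$$M_n(\nu_{j-2})\ge M_{\tau_{j-2}}(\nu_{j-2})+\big[M_{\tau_{j-1}}(\nu_{j-1})-M_{\tau_{j-2}}(\nu_{j-1})\big]\ge\frac p8+\frac p8-\frac p{32}=\frac{7p}{32}.$$
For $j=1$ the same bound holds by Step 1. On the other hand, $M_n(\nu_j)<p/8$. Let $\mu=\mu^{(j)}$ be the largest power of two with $M_n(\mu)\ge7p/32$. Then $M_n(\mu)\le2M_n(2\mu)<p/2$.

The pulls up to $\tau_{j-3}$ contribute at most $p/32$ to $M_n(\mu)$. Those with $\|z_k\|^2>\nu_j$ contribute at most $p/8$. The rest therefore contribute at least $p/16$, and each of them satisfies
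$$\min\{1,\nu_j\,\omega(z_k)\}\ge\tfrac14\min\{1,\|z_k\|^2/\mu\}.$$
This proves the claim.

*Step 3: Counting.* Suppose that at least half of the levels are bad. Then the stages with $d_j>0$ in some residue class modulo 3, say $j_1<j_2<\cdots$, satisfy $\sum_\ell d_{j_\ell}\ge|\mathcal L|/6$. Record this class, the values $\nu_j\le t^{1/\gamma}$, and the numbers $d_{j_\ell}$ and $\mu^{(j_\ell)}$. There are at most $\log t$ powers of two in $[1,t^{1/\gamma}]$, we have $\sum_jd_j\le\log t$, and $\prod_\ell\nu_{j_\ell}/\nu_{j_\ell-2}\le t$. Hence there are at most $t^C$ possible records.

Fix a record. For each $\ell$, apply Lemma 6 with $(\tau_{j_\ell-3},\mu^{(j_\ell)},\nu_{j_\ell})$ and with $\delta^2$ equal to the right side of (10). If the record occurs, each resulting time $\tau'$ precedes $\tau_{j_\ell}\le\tau_{j_{\ell+1}-3}$. The intervals $(\tau,\tau']$ are thus disjoint and ordered, and the $\ell$th has $\tilde\tau\ge\ell$. By successive conditioning and (9), the record has probability at most
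$$t^C\prod_\ell\left[C_qH\Big(\frac{2H}p\Big)^q\sqrt{\frac{\nu_{j_\ell}}{\mu^{(j_\ell)}}\Big(1+\frac{\log t}\ell\Big)}\ 2^{-qd_{j_\ell}}\right].$$
There are at most $\log t$ factors, so $\log(1+y)\le\sqrt y$ bounds the product of the square roots by $t^2$. If $C_qH(2H/p)^q\le1$, summing over records gives a total probability of at most $t^C2^{-q|\mathcal L|/6}$.

First choose $q$ large in terms of $\gamma$, so that this bound and the one in Step 1 are $O(t^{-2})$. Then choose $p$ large in terms of $q$, $\gamma$ and $H$. ∎
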